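# Sequence Preconditioning with Missing Outputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Universal sequence preconditioning predicts a marginally stable linear dynamical system, at no cost in hidden dimension, by applying a fixed filter to its most recent outputs. We ask how many of those outputs are needed. The answer depends on one number, the fraction $\omega$ of the unit circle on which eigenvalues are allowed. Suppose each output is revealed independently with probability $\rho$. If $\rho>\omega$, a learner that knows neither $\rho$ nor the spectrum makes $O(\log T)$ mistakes in $T$ rounds. If $\rho<\omega$, every learner makes $\Omega(T)$. When an adversary erases $k$ outputs, the optimal number of mistakes is asymptotically $k/(1-\omega)$. We also determine the exponent, $1-\omega/\rho$, at which small errors in the revealed outputs pass into the predictions. The results cover arbitrary compact spectral sets in the closed unit disk.

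## 1 Introduction

In online sequence prediction, a learner guesses each output of an unknown process and is then shown its true value. A standard model for the process is the linear dynamical system (LDS)
$$
x_t=\mathbf Ax_{t-1}+\mathbf Bu_t,\qquad y_t=\mathbf Cx_t,\qquad x_0=0, \tag{1}
$$
whose state $x_t$ is hidden and may have very large dimension. Marsden and Hazan [MH25] convolve the outputs with the coefficients of a monic polynomial that is small on the spectrum of $\mathbf A$. This shortens the memory of the system to $O(\log T)$ steps in any hidden dimension. Their sequel [MH26] extends the method to every sector
$$
\mathbb C_\beta=\{z:|z|\le1,\ |\arg z|\le\beta\},\qquad\beta<\pi .
$$

The resulting predictor relies heavily on feedback. It reads the last $n=\Theta(\log T)$ outputs, with weights that can be exponential in $n$. One missing value disables the next $n$ predictions. If a constant fraction of the outputs is lost at random, a complete window is available in only a polynomially small fraction of the rounds. This raises the question:

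> *How much of its target sequence does a preconditioner need to see?*

For the sector $\mathbb C_\beta$, a random fraction above $\beta/\pi$ suffices, and no method succeeds with a fraction below it.

### 1.1 Our results

Let $K$ be a compact subset of the closed unit disk that contains the eigenvalues of $\mathbf A$. Let $\mathrm m$ be normalized Lebesgue measure on the unit circle $\mathbb T$, and put
$$
\omega=\omega(K)=\mathrm m(K\cap\mathbb T).
$$
Thus $\omega(\mathbb C_\beta)=\beta/\pi$. A *mistake* is a round with prediction error above a tolerance $\varepsilon$, whether or not that round's output is revealed. We prove three sharp results.

1. **Random erasures.** The number of mistakes drops from linear to logarithmic as the probability $\rho$ of seeing an output crosses $\omega$ (Theorem 1).
2. **Adversarial erasures.** Each erasure costs $1/(1-\omega)$ mistakes asymptotically, although it affects $\Theta(\log T)$ windows (Theorem 2).
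3. **Precision.** Randomly revealed outputs with sufficiently small relative error $\tau$ permit predictions with relative error $\tau^{1-\omega/\rho+o(1)}$, and no better (Theorem 3).

| Method | Spectrum | Outputs revealed | Guarantee |
|---|---|---|---|
| [MH25] | $\mathbb C_\beta$, $\beta=1/\mathrm{polylog}\,T$ | all | $\tilde O(T^{11/13})$ absolute loss |
| [MH26] | $\mathbb C_\beta$, $\beta<\pi$ | all | $O(\log^2T)$ squared loss |
| Theorem 1 | any $K$ with $\omega<1$ | random fraction $\rho>\omega$ | $O(\log T)$ mistakes or squared loss |
| Theorem 2 | any $K$ with $\omega<1$ | all but any $k$ | $(1+\eta)\frac{k}{1-\omega}+O_\eta(\log T)$ mistakes |

*Table 1: Guarantees free of the hidden dimension, with other parameters fixed. The squared-loss bounds assume bounded outputs.*

The upper bounds rest on Algorithm 1. Given $p(z)=\sum_{i=0}^nc_iz^{n-i}$ with $c_0=1$, and row vectors $h=(h_0,\dots,h_{n-1})$, write
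$$
\phi_t(h)=\sum_{s=0}^{n-1}\sum_{i=0}^sc_ih_{s-i}u_{t-s}.
$$
Inputs and outputs are zero at times $t\le0$.

> **Algorithm 1: Preconditioned regression with imputation**
>
> Input: coefficients $c_{0:n}$ and a parameter $\alpha>0$. For $t=1,\dots,T$:
>
> 1. Receive $u_t$.
> 2. Fix $\tilde y_s$ at the revealed value for each revealed $s<t$. Over $h$ and the values $\tilde y_s$ at erased times $s<t$, minimize
> $$\alpha^2\|h\|^2+\sum_{s<t}\Big|\sum_{i=0}^nc_i\tilde y_{s-i}-\phi_s(h)\Big|^2.$$
> 3. Predict $\hat y_t=-\sum_{i=1}^nc_i\tilde y_{t-i}+\phi_t(h)$.

### 1.2 Intuition for the threshold

The identity underlying [MH25] is
$$
\sum_{i=0}^nc_iy_{t-i}=\phi_t(h^*)+\sum_{s=n}^{t-1}\mathbf Cp(\mathbf A)\mathbf A^{s-n}\mathbf Bu_{t-s},\qquad h_j^*=\mathbf C\mathbf A^j\mathbf B. \tag{2}
$$
It follows from (1) by collecting the coefficient of $u_{t-s}$. We describe a preconditioner by two numbers $\alpha$ and $G$ such that
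$$
\max_K|p|\le\alpha\le1\le G,\qquad\max_{\mathbb T}|p|\le G. \tag{3}
$$
The first controls the last term of (2). The second controls how strongly a missing output enters these equations.

We show that each erasure adds at most $\log G$ to a budget, and that each mistake on a revealed round spends about $\log(1/\alpha)$ of it. An erasure therefore causes about $\log G/\log(1/\alpha)$ further mistakes at most. Both logarithms grow with the degree, but their ratio need not. Jensen's formula gives
$$
0\le\int_{\mathbb T}\log|p|\,d\mathrm m\le\omega\log\alpha+(1-\omega)\log G,
$$
so the ratio is at least $\omega/(1-\omega)$. We construct polynomials that approach this value. Counting the erased round itself gives $1/(1-\omega)$.

Under random erasures, the budget grows at rate $(1-\rho)\log G$. Making a mistake in every round would spend it at rate $\rho\log(1/\alpha)$, and the two rates cross at $\rho=\omega$. This shows only that some rounds are correct above the threshold. A concentration argument is needed to show that nearly all are.

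### 1.3 Related work

**Learning linear dynamical systems.** Spectral filtering [HSZ17] removes the dependence on hidden dimension for symmetric systems. The closest work to ours is [MH25, MH26]. We take from it the identity (2) and the observation that second-order methods tolerate very large filter coefficients. The bound in [MH26] is $O(\delta^{-4}\log^2T)$ for bounded outputs and spectrum in $\mathbb C_{\pi-\delta}$. Both papers assume that every output is revealed. Other recent predictors for marginally stable systems also feed back past outputs [PZ26, RAH26].

**Missing data.** Treating missing values by Kalman filtering is classical [Jon80], and Algorithm 1 is an instance of that approach. Our contribution is the choice of filter and the analysis. Anava, Hazan and Zeevi [AHZ15] bound regret against autoregressive predictors under missing data, which leaves open whether those predictors are accurate. Sinopoli et al. [SSF+04] find a critical observation probability for filtering a known finite-dimensional system. Their threshold comes from unstable eigenvalues, and our systems have none.

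**Sampling theory.** The number $\omega$ is the Landau rate [Lan67] of $K\cap\mathbb T$. For one arc and infinitely many samples, a qualitative density threshold is classical [BM67]. Related work treats random exponential systems [SU96], universal sampling sets [OU08], and prediction from periodic subsequences [Dok18]. Here the system is driven by arbitrary inputs, its eigenvalues may lie inside the disk, and we need causal finite-time bounds for arbitrary compact spectra. We know of no earlier version of Theorems 1–3.

**Techniques.** Our budget combines Szegő's determinant identities [GS58] with the log-determinant potential of online regression [AW01, Vov01]. Proving an average bound and then sharpening it parallels the proof that Reed–Muller codes achieve erasure capacity [KKM+17]. We sharpen by the blowing-up method [AGK76].

## 2 Main Results

Inputs satisfy $u_t\in\mathbb C^d$ and $\|u_t\|_2\le1$. Outputs are scalar, and vector outputs can be treated coordinatewise. Let $\mathcal S(K,L)$ be the class of systems (1), of any hidden dimension, for which $\mathbf A=\mathbf P\mathbf D\mathbf P^{-1}$, the matrix $\mathbf D$ is diagonal with entries in $K$, and
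$$
\|\mathbf B\|\,\|\mathbf C\|\,\|\mathbf P\|\,\|\mathbf P^{-1}\|\le L.
$$
For such a system, $\|\mathbf Cf(\mathbf A)\mathbf B\|\le L\max_K|f|$ for every polynomial $f$.

The system is fixed in advance. In round $t$ the learner receives $u_t$, which may depend on the past, and predicts $\hat y_t$. The output is then revealed or erased. We write $O\subseteq[T]$ for the set of revealed rounds. Throughout, $T\ge2$, $0<\varepsilon\le L$, and
$$
R=3LT^{3/2}/\varepsilon .
$$
All lower bounds allow randomized learners that know $K$. They use $d=1$, a fixed input sequence, and a complex diagonal unitary $\mathbf A$.

### 2.1 Random erasures

Here each output is revealed with probability $\rho$, by a fresh independent coin tossed after the prediction.

**Theorem 1.**

**(a)** There is a deterministic learner, given only $T,L,\varepsilon$, with the following guarantee. For every $K$, every $\rho>\omega(K)$ and every system in $\mathcal S(K,L)$, its expected number of mistakes is at most $C(K,\rho)\,d\log R$. If $K$ and $\rho$ are known, Algorithm 1 achieves this with $O(d^2\log^2R)$ arithmetic operations per round.

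**(b)** There is an absolute constant $C$ such that, if $\rho<\omega$ and $L/\varepsilon\ge C(\omega-\rho)^{-3/2}$, every learner makes at least $(\omega-\rho)T/4$ expected mistakes on some system in $\mathcal S(K,L)$.

**(c)** If $\rho=\omega\in(0,1)$ and $L/\varepsilon\ge CT^{3/2}$, every learner makes $\Omega(\sqrt T)$ expected mistakes on some system in $\mathcal S(K,L)$.

If $|y_t|\le Y$, we may clip the predictions and take $\varepsilon=\min(L,Y/\sqrt T)$. Part (a) then gives expected cumulative squared loss $O(Y^2d\log R)$.

### 2.2 Adversarial erasures

Density alone does not give Theorem 1(a). For $K=\{1,-1\}$ we have $\omega=0$, yet the even terms of an impulse response say nothing about its odd terms. For arbitrary erasure patterns, $\omega$ instead determines the cost per erasure.

**Theorem 2.** Let $\omega<1$ and $\eta>0$. There is a constant $C=C(K,\eta)$ such that the following hold.

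**(a)** With a suitable filter, Algorithm 1 makes at most
$$
(1+\eta)\frac{k}{1-\omega}+Cd\log R
$$
mistakes on every system in $\mathcal S(K,L)$, where $k$ is the number of erased outputs. The erasures may be adaptive, and $k$ need not be known.

**(b)** Suppose $\omega>0$, $k\ge C$, $L/\varepsilon\ge C$ and $T\ge k/(1-\omega)$. For every learner there are a system in $\mathcal S(K,L)$ and a fixed set of at most $k$ erasures that cause at least $(1-\eta)k/(1-\omega)$ expected mistakes.

### 2.3 Inexact outputs

Return to random erasures, and suppose that each revealed value may differ from $y_t$ by up to $\tau L$. Mistakes are still measured against $y_t$.

**Theorem 3.** Let $0<\omega<\rho$ and $\gamma>0$. There is $C=C(K,\rho,\gamma)$ such that the following hold for $0<\tau\le T^{-C}$ and tolerance $\varepsilon=L\tau^\gamma$.

**(a)** If $\gamma<1-\omega/\rho$, Algorithm 1 with a suitable filter makes at most $Cd\log(1/\tau)$ expected mistakes on every system in $\mathcal S(K,L)$.

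**(b)** If $\gamma>1-\omega/\rho$, every learner makes at least $T/C-C$ expected mistakes for some system in $\mathcal S(K,L)$ and some admissible perturbations.

Thus $O(\log R)$ bits of each revealed output suffice in Theorem 1. At high precision, each bit of accuracy in the predictions costs $\rho/(\rho-\omega)$ bits in the observations.

## 3 Proof Overview

### 3.1 A budget for erasures

Fix $(p,\alpha,G)$ satisfying (3). Let $F$ be the $T\times T$ lower triangular Toeplitz matrix of convolution with $c_{0:n}$. Let $\Phi$ be the $T\times nd$ matrix with $(\Phi h)_t=\phi_t(h)$, and put
$$
M=F^{-1}\,[\,\alpha^{-1}\Phi\ \ \ I\,].
$$
Let $r_t$ be the distance from row $t$ of $M$ to the span of the rows $s\in O$ with $s<t$. Define $r_t^0$ in the same way for the matrix $F^{-1}$. It measures the uncertainty that would remain if $h^*$ were known. Both numbers are available to the learner before it predicts.

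**Lemma 4.** If the revealed values have error at most $L\alpha/G$, then Algorithm 1 satisfies
$$
|\hat y_t-y_t|\le\mathrm{err}_t:=3LT^{3/2}\alpha\,r_t .
$$

**Lemma 5.** We have $r_t\ge r_t^0\ge1$. With $J=nd\log(2TG/\alpha)$ and $k=T-|O|$,
$$
\sum_{t\in O}\log r_t\le J+k\log G,\qquad\sum_{t\in O}\log\frac{r_t}{r_t^0}\le J.
$$

The next lemma shows that the constraint from Jensen's formula can be approached for every $K$.

**Lemma 6.** For each $\omega'\in(\omega,1)$ there are a rational $a>0$ and a monic polynomial $q$, with coefficients in $\mathbb Q(\mathrm i)$ and all zeros in the open unit disk, such that
$$
\max_K|q|\le e^{-a(1-\omega')},\qquad\max_{\mathbb T}|q|\le e^{a\omega'}.
$$

Our filters are powers of $q$. For an integer $b\ge1$ we set
$$
p=q^b,\qquad n=b\deg q,\qquad D=ab,\qquad\alpha=e^{-D(1-\omega')},\qquad G=e^{D\omega'}. \tag{4}
$$
Then $J\le2ndD$ whenever $D\ge\log(2T)$. Appendix A proves Lemmas 4–6 and deduces Theorem 2(a).

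### 3.2 From an average round to nearly every round

Under random erasures, the budget suggests that $\log r_t^0$ is at most $\frac{1-\rho}{\rho}\log G$ on average. The main step is that exceeding this value by a fixed multiple of $D$ is exponentially unlikely.

**Lemma 7.** Let $\omega<\omega'<\rho$ and $0<\eta<1$. Take $q,a$ from Lemma 6 and put $\mu=(1-\rho)\omega'/\rho$. There is $\kappa>0$, independent of $b$, $t$ and $T$, such that the filter (4) satisfies
$$
\Pr\big[\log r_t^0>(\mu+3\eta)D\big]\le(3/\eta)\,e^{-\kappa b}.
$$

The proof removes unavailable taps from a good filter by multiplying its coefficients by a slowly varying function that vanishes at those taps. This shifts the frequency response only slightly. Hence every erasure pattern near a good pattern is almost as good, and concentration of measure applies. Appendix B gives the proof and deduces Theorems 1(a) and 3(a).

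### 3.3 Lower bounds

We construct a random system whose outputs form a stationary Gaussian sequence with spectral density $\mathbf 1_{K\cap\mathbb T}$. A trace inequality then proves Theorem 1(b,c). The sharp constants in Theorems 2 and 3 require a zero–one law.

**Lemma 8.** Let $E\subseteq\mathbb T$ be measurable, and let $\Lambda$ contain each nonzero integer independently with probability $\rho<\mathrm m(E)$. Almost surely, the function $1$ has positive distance in $L^2(E)$ from $\operatorname{span}\{z^j:j\in\Lambda\}$.

Appendix C proves this lemma and all the lower bounds.

## 4 Discussion

The Chebyshev polynomial of a spectral set minimizes $\alpha$ at a given degree, which is the natural objective when memory is scarce. When observations are scarce, the natural objective is $\log G/\log(1/\alpha)$. Its infimum depends only on the measure of $K\cap\mathbb T$, and our lower bounds show that no other kind of predictor achieves a better threshold or cost per erasure.

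We have not optimized the constants $C(K,\rho)$ and $C(K,\eta)$, and Theorem 3 concerns polynomially small noise. At $\rho=\omega$, our bounds leave the number of mistakes between $\sqrt T$ and $T$. We also leave open the exact cost of a corrupted output whose position is unknown.

## A Proof of the Upper Bound for Adversarial Erasures

We use two facts about a positive definite Gram matrix $\Gamma$. First, its determinant is the product of the squared distances of each vector from the span of the preceding ones. Second, if $\Gamma\succeq\lambda I$ with $\lambda>0$, and the principal submatrix $\Gamma_O$ omits $k$ indices, then
$$
\det\Gamma\ge\lambda^k\det\Gamma_O, \tag{5}
$$
because the Schur complement of $\Gamma_O$ is also at least $\lambda I$.

Write $c(w)=\sum_ic_iw^i=w^np(1/w)$. Note that $\det F=1$ and $\|F\|\le\max_{\mathbb T}|c|\le G$.

**Proof of Lemma 4.** The map $(h,\tilde y_{1:T})\mapsto v=(\alpha h,\,F\tilde y-\Phi h)$ is a bijection, and $\tilde y=Mv$. Minimize $\|v\|^2$ subject to agreement with the values revealed before time $t$. The coordinates $\tilde y_s$ with $s\ge t$ are free, so the residuals at those times vanish at the optimum. What remains is the objective of Algorithm 1. Hence $\hat y_t=(M\hat v)_t$, where $\hat v$ is the consistent vector of minimum norm.

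For any other consistent $v$, the difference $v-\hat v$ is the orthogonal projection of $v$ onto the common kernel of the revealed rows. Therefore
$$
|(Mv)_t-\hat y_t|\le r_t\|v\|.
$$

It remains to exhibit a short consistent vector. Replace $h_j^*$ by zero for $j\ge T$. This leaves $\Phi h^*$ unchanged and gives $\|h^*\|\le L\sqrt T$. By (2), $Fy=\Phi h^*+\xi$ with $|\xi_s|\le L\alpha T$. Let $e$ list the errors in the values revealed before time $t$, with zeros elsewhere. Then $v=(\alpha h^*,\xi+Fe)$ satisfies $Mv=y+e$. So it is consistent, $(Mv)_t=y_t$, and
$$
\|v\|\le\alpha L\big(\sqrt T+T^{3/2}+\sqrt T\big)\le3\alpha LT^{3/2}.\qquad\square
$$

**Proof of Lemma 5.** The matrix $F^{-1}$ is obtained from $M$ by deleting columns, so $r_t\ge r_t^0$. It is unit lower triangular, so $r_t^0\ge1$.

The map $\Phi$ is a truncated convolution with $c$, of norm at most $G$, followed by the matrix of lagged inputs, of Frobenius norm at most $T$. Thus
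$$
\det(I+\alpha^{-2}\Phi^*\Phi)\le(1+T^2G^2/\alpha^2)^{nd}\le e^{2J}.
$$
The Gram matrix $\Gamma=MM^*=F^{-1}(I+\alpha^{-2}\Phi\Phi^*)F^{-*}$ therefore satisfies $\det\Gamma\le e^{2J}$ and $\Gamma\succeq G^{-2}I$. By (5),
$$
\prod_{t\in O}r_t^2=\det\Gamma_O\le G^{2k}e^{2J}.
$$

For the second inequality, let $Q$ consist of the rows of $F^{-1}$ indexed by $O$, and let $\Pi=Q^*(QQ^*)^{-1}Q$. Since $\Pi$ is an orthogonal projection,
$$
\prod_{t\in O}\Big(\frac{r_t}{r_t^0}\Big)^2=\frac{\det(QQ^*+\alpha^{-2}Q\Phi\Phi^*Q^*)}{\det(QQ^*)}=\det(I+\alpha^{-2}\Phi^*\Pi\Phi)\le e^{2J}.\qquad\square
$$

**Proof of Lemma 6.** Since $K\cap\mathbb T$ is compact, there is a continuous $\chi:\mathbb T\to[0,1]$ equal to $1$ on it, with mean $\bar\chi<\omega'$. The function $\bar\chi-\chi$ has mean zero, is less than $\omega'$ on $\mathbb T$, and is less than $\omega'-1$ on $K\cap\mathbb T$. By uniform approximation, some real trigonometric polynomial with rational coefficients has the same three properties. Write it as $\operatorname{Re}\psi(1/z)$, where $\psi$ is a polynomial over $\mathbb Q(\mathrm i)$ with $\psi(0)=0$.

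Put $g(z)=1+a\psi(1/z)$. Uniformly on $\mathbb T$ we have $\log|g(z)|=a\operatorname{Re}\psi(1/z)+O(a^2)$. For a small rational $a>0$, the function $g$ thus has no zeros in $|z|\ge1$, and
$$
|g|<e^{a\omega'}\ \text{ on }\mathbb T,\qquad|g|<e^{-a(1-\omega')}\ \text{ on }K\cap\mathbb T.
$$
By compactness, the second inequality holds on $K\cap\{|z|\ge r\}$ for some $r\in(0,1)$.

For $m\ge\deg\psi$, the function $q(z)=z^mg(z)$ is a monic polynomial that inherits these bounds. As $m\to\infty$ it tends to zero uniformly on $|z|\le r$. Any sufficiently large $m$ works. $\square$

**Proof of Theorem 2(a).** Choose $\omega'\in(\omega,1)$ and $\eta'\in(0,1-\omega')$ such that
$$
1+\frac{\omega'}{1-\omega'-\eta'}\le\frac{1+\eta}{1-\omega}.
$$
Use (4) with $b=\lceil\log R/(a\eta')\rceil$. Then $\eta'D\ge\log R\ge\log(2T)$ and $n=O(\log R)$. By Lemma 4, a mistake in round $t$ implies
$$
\log r_t>\log\frac1{R\alpha}\ge(1-\omega'-\eta')D.
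$$
Every $\log r_t$ is nonnegative. Lemma 5 therefore bounds the number of mistakes on revealed rounds by
$$
\frac{2nd+k\omega'}{1-\omega'-\eta'}.
$$
The erased rounds contribute at most $k$ more. $\square$

## B Proofs of the Upper Bounds for Random Erasures

### B.1 Proof of Lemma 7

The polynomial $c$ has no zeros in the closed unit disk. Since $p=q^b$, there is a constant $C_q$, depending only on $q$, such that $\theta\mapsto\log|c(e^{\mathrm i\theta})|$ is bounded in absolute value by $C_qb$ and is $C_qb$-Lipschitz.

For a finite set $\Lambda$ of positive integers, define
$$
V(\Lambda)=\min\Big\{\|f/c\|_{L^2(\mathbb T)}:\ f(w)=1+\sum_{x\in\Lambda}f_xw^x\Big\}.
$$
Enlarging $\Lambda$ can only decrease $V$. Also $V\ge1$, because $f/c$ is analytic in the closed disk and equals $1$ at the origin.

Adding to row $t$ of $F^{-1}$ the rows $t-x\ge1$, with weights $f_x$, produces the first $t$ Taylor coefficients of $f/c$ in reverse order. So $r_t^0\le V(\Lambda)$ whenever each $x\in\Lambda$ has $t-x\in O$ or $t-x\le0$. After tossing auxiliary coins for the nonpositive times, it suffices to prove the tail bound for $\log V(\Lambda)$, where $\Lambda$ is a $\rho$-random subset of $[N]$. We take
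$$
N=N_0b,\qquad N_0=\Big\lceil\frac{C_q\deg q}{\rho a\eta}\Big\rceil.
$$

**Step 1: good patterns have constant probability.** Let $\Gamma$ be the Gram matrix of the functions $w^{-j}/c(w)$, $j\in[N]$, in $L^2(\mathbb T)$. Then
$$
\Gamma\succeq G^{-2}I,\qquad\det\Gamma=\prod_{j=0}^{N-1}V([j])^2.
$$
The choice $f=1$ gives $V([j])\le e^{C_qb}$. For $j\ge n$, the choice $f=c$ gives $V([j])=1$. By (5), every $W\subseteq[N]$ therefore satisfies
$$
\sum_{j\in W}\log V(\{x\ge1:j-x\in W\})=\tfrac12\log\det\Gamma_W\le C_qbn+(N-|W|)\log G.
$$

Let $W$ be $\rho$-random. The set of lags in the $j$th term is a $\rho$-random subset of $[j-1]$, independent of the event $j\in W$. Taking expectations and using monotonicity of $V$ gives
$$
\rho N\,\mathbb E\log V(\Lambda)\le C_qbn+(1-\rho)ND\omega'.
$$
By the choice of $N_0$, we get $\mathbb E\log V(\Lambda)\le(\mu+\eta)D$. Since $\log V\ge0$ and $\mu<1$, Markov's inequality shows that the family
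$$
\mathcal G=\{\Lambda\subseteq[N]:\log V(\Lambda)\le(\mu+2\eta)D\}
$$
has probability at least $\eta/(\mu+2\eta)\ge\eta/3$.

**Step 2: deleting a few lags costs little.** Let $S\subseteq[N]$ with $|S|\le sN$, where $0<s<1$. Define
$$
\varphi(x)=\prod_{j\in S}\frac{\sin(\pi(j-x)/(2N))}{\sin(\pi j/(2N))}.
$$
Then $\varphi(0)=1$ and $\varphi$ vanishes on $S$. Expanding the sines gives $\varphi(x)=\sum_\nu a_\nu e^{\mathrm i\nu x}$, a finite sum with $|\nu|\le\pi s/2$. Since $\sin(\pi j/(2N))\ge j/N$,
$$
\sum_\nu|a_\nu|\le\prod_{j\in S}\frac Nj\le\frac{N^{|S|}}{|S|!}\le(e/s)^{sN}.
$$

Let $f$ attain $V(\Lambda)$, with $f_0=1$. The polynomial
$$
\sum_x\varphi(x)f_xw^x=\sum_\nu a_\nu f(e^{\mathrm i\nu}w)
$$
is admissible for $\Lambda\setminus S$. The Lipschitz bound gives $\|f(e^{\mathrm i\nu}\cdot)/c\|\le e^{C_qb|\nu|}\|f/c\|$. Hence
$$
\log V(\Lambda\setminus S)\le\log V(\Lambda)+b\big(N_0s\log(e/s)+\pi C_qs/2\big).
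$$
Fix $s>0$ so small that the last term is at most $\eta ab=\eta D$. This choice does not depend on $b$.

**Step 3: almost every pattern is near a good one.** Let $Z$ be the Hamming distance from the random set $\Lambda$ to $\mathcal G$. Changing one coin changes $Z$ by at most one. By McDiarmid's inequality [McD89], each one-sided deviation of $Z$ from its mean by at least $x$ has probability at most $e^{-2x^2/N}$. Thus
$$
\Pr[Z=0]\,\Pr[Z>sN]\le\exp\Big(-\frac{2(\mathbb EZ)^2+2(sN-\mathbb EZ)_+^2}{N}\Big)\le e^{-s^2N}.
$$
Step 1 now gives $\Pr[Z>sN]\le(3/\eta)e^{-s^2N_0b}$.

If $Z\le sN$, then $\Lambda\supseteq\Lambda'\setminus S$ for some $\Lambda'\in\mathcal G$ and some $S$ with $|S|\le sN$. Step 2 gives $\log V(\Lambda)\le(\mu+3\eta)D$. The lemma follows with $\kappa=s^2N_0$. $\square$

### B.2 General form of the upper bound

**Proposition 9.** Let $\omega<\rho$ and $0<\gamma<1-\omega/\rho$. There are a rational $\omega'\in(\omega,\rho)$, a pair $q,a$ as in Lemma 6, and a constant $C$ such that, for every integer $b\ge C\log T$, the filter (4) satisfies
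$$
\mathbb E\,\#\{t\le T:\mathrm{err}_t>Le^{-\gamma a(b+1)}\}\le Cdb.
$$

*Proof.* Choose a rational $\omega'\in(\omega,\rho)$ and $\eta>0$ with
$$
\gamma+5\eta\le1-\omega'/\rho=1-\omega'-\mu.
$$
Take $C$ large enough that $\eta D\ge a+\log(3T^{3/2})$ and that the probability in Lemma 7 is at most $1/T$. Every round being counted has
$$
\log r_t>(1-\omega'-\gamma-\eta)D\ge(\mu+4\eta)D.
$$
In such a round, either $\log r_t^0>(\mu+3\eta)D$ or $\log(r_t/r_t^0)>\eta D$.

By Lemma 7, the first alternative occurs at most once in expectation. By Lemma 5, the second occurs on at most $J/(\eta D)\le2nd/\eta$ revealed rounds. Whether it occurs in round $t$ is determined before that round's coin is tossed. Its expected number of occurrences over all rounds is therefore at most $2nd/(\eta\rho)$. Since $n=b\deg q$, the claim follows after enlarging $C$. $\square$

**Proof of Theorem 3(a).** Take $b=\lfloor\log(1/\tau)/a\rfloor$, so that
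$$
e^{-a(b+1)}\le\tau\le e^{-ab}=\alpha/G.
$$
Lemma 4 applies, and every mistake is counted in Proposition 9. That proposition's condition on $b$ holds once $\tau\le T^{-C}$ for a large enough $C$. $\square$

**Proof of Theorem 1(a).** First suppose that $K$ and $\rho$ are known. Apply Proposition 9 with $\gamma=(1-\omega/\rho)/2$ and $b=j\lceil\log R\rceil$, where $j\ge\max(C,1/(\gamma a))$ is a fixed integer. Then $Le^{-\gamma ab}\le\varepsilon$. So $\mathrm{err}_t\le\varepsilon$ in all but $O(d\log R)$ rounds in expectation, and Lemma 4 gives the mistake bound.

For the running time, note that the minimum-norm prediction is the conditional mean of $(Mv)_t$ when $v$ is a standard Gaussian vector, and $r_t^2$ is the conditional variance. A Kalman filter with state $(h,\tilde y_{t-1},\dots,\tilde y_{t-n})$ computes both. Its transition fixes $h$, shifts the outputs, and has one dense row, so a round costs $O(n^2d^2)$ operations.

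Now suppose that $K$ and $\rho$ are unknown. Enumerate the countably many tuples $(q,a,\omega',j)$ with $q$ monic over $\mathbb Q(\mathrm i)$, with $a>0$ and $\omega'\in(0,1)$ rational, and with $j\ge1$ an integer. Each tuple defines an expert that runs Algorithm 1 with the parameters above.

Call an expert *confident* in round $t$ if its value of $\mathrm{err}_t$ is at most $\varepsilon$. Call it *refuted* if it was confident and made a mistake on an earlier revealed round. In round $t$, the learner follows the first confident, unrefuted expert among the first $t$. If there is none, it predicts zero.

Let $i^*$ be the index of the tuple chosen above for $K$ and $\rho$. It depends on nothing else, and by Lemma 4 this expert is never refuted. A mistake can occur only in the following cases.

1. The round has $t<i^*$.
2. Expert $i^*$ is not confident. This happens $O(d\log R)$ times in expectation.
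3. The learner follows an expert $i<i^*$, and that expert errs. The round is then revealed with probability $\rho$, which refutes expert $i$ permanently. This case therefore occurs at most $i^*/\rho$ times in expectation.

Summing the three bounds completes the proof. $\square$

## C Proofs of the Lower Bounds

### C.1 Gaussian instances

For a measurable $E\subseteq\mathbb T$, let $(X_t)_{t\in\mathbb Z}$ be the centered, circularly symmetric complex Gaussian sequence with
$$
\mathbb E X_t\overline{X_s}=\int_Ez^{t-s}\,d\mathrm m.
$$
Under the correspondence $X_t\leftrightarrow z^t$, conditional variances are squared distances in $L^2(E)$.

The covariance matrix of any $N$ distinct coordinates has trace $\mathrm m(E)N$ and is at most $I$. Conditioning on $r$ variables that are jointly circular Gaussian with them subtracts a positive semidefinite matrix of rank at most $r$ and norm at most one. The conditional variances $\sigma_t^2\le1$ of these coordinates therefore satisfy
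$$
\sum_t\sigma_t^2\ge\mathrm m(E)N-r. \tag{6}
$$
A complex Gaussian of variance $\sigma^2$ has density at most $1/(\pi\sigma^2)$. For $\sigma^2\le1$, any guess thus misses it by more than $\varepsilon_0$ with probability at least
$$
(1-\varepsilon_0^2/\sigma^2)_+\ge\sigma^2-\varepsilon_0^2. \tag{7}
$$

**Lemma 10.** Let $E=K\cap\mathbb T$ have positive measure, and let $1\le\ell\le N$. There are a fixed scalar input with $|u_t|\le1$ and a random system, with $\mathbf A$ diagonal and spectrum in $E$, such that:

- the outputs are jointly circular Gaussian;
- $(y_t)_{\ell\le t\le N}$ has the law of $(X_t)_{\ell\le t\le N}$;
- $\mathbb E\,\|\mathbf B\|^2\|\mathbf C\|^2\le C_0N/\ell$, for an absolute constant $C_0$.

*Proof.* By Carathéodory's theorem, there are at most $2N$ points $\lambda_j\in E$ and weights $w_j\ge0$ with $\sum_jw_j\lambda_j^s=\int_Ez^s\,d\mathrm m$ for $|s|<N$.

By [BBM+20], for each $m\ge2$ there is a polynomial of degree $m$ with coefficients $\pm1$ whose modulus on $\mathbb T$ is at least an absolute positive constant times $\sqrt m$. Using such a polynomial, or a single impulse when $\ell\le2$, choose an input supported on $[\ell]$ for which
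$$
U(z)=\sum_{s\le\ell}u_sz^{-s}\qquad\text{satisfies}\qquad|U|^2\ge2\ell/C_0\ \text{ on }\mathbb T.
$$
Take $\mathbf A=\operatorname{diag}(\lambda_j)$, $\mathbf B=(1,\dots,1)^\top$ and $\mathbf C_j=\sqrt{w_j}\,g_j/U(\lambda_j)$, where the $g_j$ are independent standard complex Gaussians. For $t\ge\ell$ we get $y_t=\sum_j\sqrt{w_j}\,g_j\lambda_j^t$, which has the required covariance. Finally, $\|\mathbf B\|^2\le2N$ and $\mathbb E\|\mathbf C\|^2\le C_0/(2\ell)$. $\square$

Multiplying $\mathbf C$ by $\varepsilon/\varepsilon_0$ turns an error above $\varepsilon_0$ for $X_t$ into a mistake. By Markov's inequality, the scaled system lies outside $\mathcal S(K,L)$ with probability at most
$$
\pi_0=\frac{C_0N}{\ell\,\varepsilon_0^2}\Big(\frac\varepsilon L\Big)^2. \tag{8}
$$
If the random system causes $m$ expected mistakes in $N$ rounds, then some fixed system in the class causes at least $m-N\pi_0$.

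**Proof of Theorem 1(b,c).** For (b), put $\Delta=\omega-\rho$ and take
$$
N=T,\qquad\ell=\lceil\Delta T/4\rceil,\qquad\varepsilon_0^2=\Delta/8.
$$
Give the learner $O$, all revealed outputs and $y_1,\dots,y_{\ell-1}$ in advance. By (6),
$$
\mathbb E\sum_{t=\ell}^T\sigma_t^2\ge\omega T-2(\ell-1)-\rho T\ge\Delta T/2.
$$
By (7), the expected number of mistakes is at least $3\Delta T/8$. The hypothesis on $L/\varepsilon$ makes $\pi_0\le\Delta/8$, which proves (b).

For (c), take $N=T$, $\ell=1$ and $\varepsilon_0^2=1/T$, so that $\pi_0\le1/T$. The same argument gives at least $\mathbb E(\omega T-|O|)_+-2$ mistakes. This is $\Omega(\sqrt T)$ by the central limit theorem. $\square$

### C.2 Proof of Lemma 8

The set $E$ need not contain an arc. We first find a large subset that can be rotated in many ways without leaving $E$.

Put $E_0=E$ and $E_j=E_{j-1}\cap\zeta_j^{-1}E_{j-1}$, where $\zeta_j\in\mathbb T$ is not a root of unity. Rotation is continuous in $L^1$, so we can choose the $\zeta_j$ close enough to $1$ that $E'=\bigcap_jE_j$ has $\mathrm m(E')>\rho$. By induction,
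$$
\Big(\prod_{j\in S}\zeta_j\Big)E'\subseteq E\qquad\text{for every finite set }S. \tag{9}
$$

Let $X$ be the Gaussian sequence associated with $E'$, and put
$$
v_r=\operatorname{Var}(X_0\mid X_j:j\in\Lambda,\ |j|\le r).
$$
Condition $X_1,\dots,X_N$ on a $\rho$-random subset of themselves. For $r<t\le N-r$, the expected conditional variance of $X_t$ is at most $\mathbb Ev_r$. So (6) gives
$$
N\,\mathbb Ev_r+2r\ge(\mathrm m(E')-\rho)N.
$$
Letting $N\to\infty$ and then $r\to\infty$ shows that $\lim_rv_r>0$ with positive probability. This limit is the squared distance in $L^2(E')$ from $1$ to $\operatorname{span}\{z^j:j\in\Lambda\}$.

Consider the event that this distance is positive after finitely many elements are deleted from $\Lambda$. It is a tail event of positive probability, so by Kolmogorov's zero–one law it has probability one. On this event there are $j_1,\dots,j_m\in\Lambda$ and $g\in L^2(\mathbb T)$, vanishing outside $E'$, such that
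$$
\hat g(0)\ne0,\qquad\hat g(j)=0\quad\text{for }j\in\Lambda\setminus\{j_1,\dots,j_m\}.
$$

For $i=1,\dots,m$ in turn, replace $g(z)$ by $g(z)-\zeta_i^{j_i}g(z/\zeta_i)$. This multiplies $\hat g(j)$ by $1-\zeta_i^{j_i-j}$, which is zero at $j=j_i$ and nonzero at $j=0$. By (9), the final function vanishes outside $E$. It is orthogonal to $z^j$ for every $j\in\Lambda$, but not to $1$. $\square$

By stationarity, Lemma 8 has the following consequence for $E=K\cap\mathbb T$. For all $\rho'<\omega$ and $\eta>0$ there is $\sigma\in(0,1]$ such that a $\rho'$-random set $W\subseteq\mathbb Z$ satisfies, for every $t$,
$$
\Pr\big[\operatorname{Var}(X_t\mid X_s:s\in W\setminus\{t\})\ge\sigma^2\big]\ge1-\eta. \tag{10}
$$

### C.3 Proof of Theorem 2(b)

Let $0<\eta<1/5$, and set
$$
\eta'=\tfrac\eta3\min(\omega,1-\omega),\qquad\rho'=\omega-\eta',\qquad N=\Big\lfloor\frac{(1-\eta)k}{1-\omega}\Big\rfloor,\qquad\ell=\lceil\eta'N\rceil.
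$$
Use the instance of Lemma 10. Erase the first $\ell-1$ outputs, reveal each output in $[\ell,N]$ independently with probability $\rho'$, and reveal all later outputs. For large $k$, with probability at least $1-\eta$, the number of erasures is at most
$$
(1-\rho'+2\eta')N\le(1+\eta)(1-\omega)N\le k.
$$

Take $\sigma$ from (10) and put $\varepsilon_0^2=\eta\sigma^2$. By (10) and (7), each round in $[\ell,N]$ is a mistake with probability at least $1-2\eta$. The first $N$ rounds therefore contain at least $(1-3\eta)N$ expected mistakes.

Since $N/\ell\le1/\eta'$, equation (8) gives $\pi_0\le\eta$ once $L/\varepsilon$ exceeds a constant depending on $K$ and $\eta$. Discard the outcomes with too many erasures or with a system outside the class. Some remaining pair of a system and an erasure set causes at least $(1-5\eta)N$ expected mistakes. Rescaling $\eta$ completes the proof. $\square$

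### C.4 Proof of Theorem 3(b)

Decreasing $\gamma$ strengthens the claim, so assume $\gamma<1$. Fix $1-\omega/\rho<\gamma_1<\gamma_2<\gamma$.

Use Lemma 10 with $\ell=1$ and $N=T$, and multiply $\mathbf C$ by $L/T$. In a revealed round, show the learner $(L/T)Y_t$, where $Y_t=X_t+\tau g_t'$ and the $g_t'$ are new independent standard complex Gaussians. Except with probability $O(1/T)$, the system lies in $\mathcal S(K,L)$ and all perturbations are at most $\tau L$. Discarding the exceptional outcomes costs $O(1)$ expected mistakes.

Let
$$
w_t=\operatorname{Var}(Y_t\mid Y_s:s\in O,\ s<t)\le2,\qquad\theta_t=\frac{\log(2/w_t)}{\log(1/\tau^2)}\ge0.
$$
Fix a small $\eta>0$, and thin $O$ independently to a random set $W$ of density $\omega-\eta/2$. Take $\sigma$ from (10) with failure probability $\eta/2$. Let $W'$ consist of those $t\in W$ for which $\operatorname{Var}(X_t\mid X_s:s\in W\setminus\{t\})\ge\sigma^2$. This variance does not depend on whether $t\in W$, so $\mathbb E|W'|\ge(\omega-\eta)T$.

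Write $\Sigma$ for the covariance matrix of $X$. By (5) and the definition of $W'$,
$$
\prod_{t\in O}w_t=\det(\Sigma_O+\tau^2I)\ge\tau^{2(|O|-|W'|)}\det\Sigma_{W'}\ge\tau^{2(|O|-|W'|)}\sigma^{2T}.
$$
The number $\theta_t$ is independent of the event $t\in O$. Taking logarithms and expectations gives
$$
\frac1T\sum_{t=1}^T\mathbb E\theta_t\le1-\frac{\omega-\eta}{\rho}+\frac{\log(2/\sigma^2)}{\rho\log(1/\tau^2)}\le\gamma_1,
$$
provided that $\eta$ is small and $C$ is large.

By Markov's inequality, at least $(1-\gamma_1/\gamma_2)T$ rounds in expectation have $\theta_t\le\gamma_2$. In each of them, the conditional variance of $X_t$ given the learner's observations is
$$
w_t-\tau^2\ge2\tau^{2\gamma_2}-\tau^2\ge\tau^{2\gamma_2}.
$$
In the units of $X_t$, the tolerance is $\varepsilon_0=T\tau^\gamma$. For large $C$ we have $T^2\tau^{2(\gamma-\gamma_2)}\le1/2$, so by (7) each such round is a mistake with probability at least $1/2$. The expected number of mistakes is therefore at least $\tfrac12(1-\gamma_1/\gamma_2)T-O(1)$. $\square$
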